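# Random Copies Suffice against Unseen Attacks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper compares two attackers of a classifier on relational data. The *omniscient* attacker knows the classifier and writes arbitrary values into the uninspected cells of a tuple. The *blind* attacker fills these cells, and a further random $\eta$ fraction of the cells, with random values, and tries $N$ times. We show that every classifier can be changed on an $\varepsilon$ fraction of the tuples so that, outside an $\varepsilon$ fraction of cases, the omniscient attacker fails wherever the blind one usually does. It suffices that $\ln N$ be of order $(\tau/\varepsilon+\ln(2/\varepsilon))/\eta$, where $\tau$ is the total correlation of the attributes. This bound does not otherwise depend on the number of attributes, their domains, the inspection probabilities or the classifier. We prove that it is optimal in all three parameters. The proof rests on a new transport inequality for partially erased tuples. As an application, we obtain an "It Ain't Over Till It's Over" theorem for arbitrary finite product spaces, with optimal dependence on the exposure rate. The repaired classifier is shown to exist; we give no efficient algorithm for it.

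## 1 INTRODUCTION

A tuple submitted to a classifier is seldom checked in full. The paper *Data Enhancing for Machine Learning* [1] models this with an importance vector: attribute $A_j$ is inspected with probability $v_j$, and an attacker may overwrite the cells that escape inspection. Its defense fine-tunes the classifier on tuples produced by a given attacker, with the aim of resisting attacks not seen in the data. It gives no guarantee against other attackers, and the simplest such guarantee is false.

**Example 1:** A loan table has an attribute credit $\in\{\pm1\}$, which is always inspected and determines the risk. It also has $k$ independent uniform $\pm1$ attributes, each uninspected with probability $0.1$. A classifier $\mathcal M$ returns credit, unless the other attributes sum to more than $k/20$, in which case it returns the opposite.

A random filling of the uninspected cells fools $\mathcal M$ with probability at most $e^{-k/800}$. Yet for large $k$, an attacker who writes $+1$ into all of them almost always succeeds. This flaw is cheap to remove: the classifier that always returns credit almost always agrees with $\mathcal M$, and it resists every attacker. □

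The example raises three questions.

*(1) Unseen attacks.* Can the flaws that random search misses always be removed at little cost? Or can a classifier rely on weaknesses that are both hard to find and impossible to remove?

*(2) The number of copies.* A tuple has exponentially many corrupted versions. How many random ones are needed to stand in for all of them?

*(3) The strength of random attacks.* Which classifiers does random search break by itself?

**Contributions & Organization.** We answer these questions as follows.

*(1) A repair theorem (Section 2).* Every classifier has a nearby classifier that resists all attacks wherever the original resists the blind attack. We determine the logarithm of the number of copies needed, up to an absolute constant factor. Consequently the two attackers impose the same tradeoff between accuracy and robustness, up to a small change in the inspection probabilities.

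*(2) A transport inequality (Section 3).* Suppose that two distributions of partial tuples can be completed to a common distribution. We show that random completions then connect them, at a cost controlled by relative entropy alone.

*(3) Successful blind attacks (Section 4).* If the attributes are independent and none is influential, a bounded number of random copies forces one fixed label on almost every tuple, whatever the domains.

Section 5 reviews earlier work and Section 6 lists open problems. Complete proofs are in the appendices.

## 2 PROBLEM AND BOUNDS

We define the two attackers (Section 2.1), and then state the repair theorem and its matching lower bound (Section 2.2).

### 2.1 Attackers and Robustness

**Preliminaries.** Logarithms are natural, and $\mathrm{KL}$ denotes relative entropy.

*Data.* Attribute $A_j$, $j\in[k]$, has a finite domain $\Sigma_j$, and $\Sigma=\prod_j\Sigma_j$. A random tuple $X\in\Sigma$ and its label $Y$ have an arbitrary joint distribution. Let $\mu_j$ be the law of $X_j$, and let $\mu=\bigotimes_j\mu_j$. The *total correlation* is $\tau=\mathrm{KL}(X\|\mu)$; it is zero exactly when the attributes are independent. A *classifier* is any function from $\Sigma$ to a set of labels.

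*Masked tuples.* Cell $j$ is *exposed* with probability $q_j=1-v_j$, independently of the other cells and of $(X,Y)$. Replacing the exposed cells of $X$ by $*$ gives the *masked tuple* $U$. For a masked tuple $u$:

- $[u]\subseteq\Sigma$ is the set of its completions;
- $u^R$ is $u$ with the cells in $R$ masked as well;
- a *random copy* of $u$ fills each masked cell $j$ independently from $\mu_j$.

Two masked tuples are *compatible* if they have a common completion. This is a separate condition on each cell.

**The omniscient attacker.** This attacker may submit any tuple of $[U]$. Accordingly,
$$\mathrm{acc}(\mathcal M)=\Pr[\mathcal M(X)=Y],\qquad \mathrm{rob}_q(\mathcal M)=\Pr[\mathcal M\equiv Y\text{ on }[U]].$$
If only a random $\lambda$ fraction of the tuples is attacked, the accuracy under attack is $(1-\lambda)\,\mathrm{acc}+\lambda\,\mathrm{rob}_q$. So it suffices to study these two quantities.

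**The blind attacker.** Given $u$, the attack $\mathrm{RA}(\eta,N)$ draws one set $R$ that contains each cell independently with probability $\eta$. It then submits $N$ independent random copies of $u^R$. We say that $u$ *passes with label $\ell$* if, with probability at least $2/3$, $\mathcal M$ assigns $\ell$ to all $N$ copies.

### 2.2 Repairing a Classifier

**Theorem 1:** *There is an absolute constant $C$ with the following property. Let $0<\eta\le1/2$, $0<\varepsilon<1$ and*
$$\ln N\ \ge\ \frac C\eta\Big(\frac\tau\varepsilon+\ln\frac2\varepsilon\Big).\tag{1}$$
*For every classifier $\mathcal M$ there is a classifier $\mathcal M'$ such that*
$$\Pr[\mathcal M'(X)\ne\mathcal M(X)]+\Pr[U\text{ passes with some label }\ell\text{, but }\mathcal M'\not\equiv\ell\text{ on }[U]]\le\varepsilon.\quad\square$$

Three features deserve mention. (1) For independent attributes, $N=(2/\varepsilon)^{O(1/\eta)}$ copies suffice for all $k$, all domains and all importance vectors. (2) The guarantee covers rare values, and values that never occur in the data. (3) $\mathcal M'$ does not depend on the true labels.

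**Proof sketch:** Each clean tuple and each passing tuple demands a label on its completions. If these demands cannot be met after discarding weight $\varepsilon$, there is a large matching of compatible tuples with different demands. Theorem 3 shows that the blind attack would notice such a matching. □

Theorem 1 bears on the objective of [1], which is to maximize robustness subject to a lower bound on accuracy. Let $m=\lceil3\ln(1/\varepsilon)\rceil$, and let $N$ satisfy (1) with $\eta/m$ in place of $\eta$. Let $\mathrm{rob}_{\rm RA}(\mathcal M)$ be the probability that $\mathcal M$ assigns $Y$ to all copies in $m$ independent runs of $\mathrm{RA}(\eta/m,N)$ on $U$. Write $\mathrm{OPT}_q(B)$ and $\mathrm{OPT}_{\rm RA}(B)$ for the largest $\mathrm{rob}_q$ and $\mathrm{rob}_{\rm RA}$ among classifiers of accuracy at least $B$.

**Corollary 1:** *Let $q'_j=q_j+\eta(1-q_j)$. For every attainable $B$,*
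$$\mathrm{OPT}_{q'}(B)\ \le\ \mathrm{OPT}_{\rm RA}(B)\ \le\ \mathrm{OPT}_q(B-\varepsilon)+2\varepsilon.$$

**Proof:** The runs touch each inspected cell with probability at most $\eta$, which gives the first inequality. If $U$ does not pass with label $Y$, it survives all runs with probability at most $(2/3)^m\le\varepsilon$. So Theorem 1 gives $\mathrm{rob}_q(\mathcal M')\ge\mathrm{rob}_{\rm RA}(\mathcal M)-2\varepsilon$ and $\mathrm{acc}(\mathcal M')\ge\mathrm{acc}(\mathcal M)-\varepsilon$. □

Thus a classifier that is optimal on random copies is, after repair, nearly optimal against all attackers at once.

**Optimality.** No term of (1) can be improved, even by a more careful choice of copies.

**Theorem 2:** *There are absolute constants $c_0,\varepsilon_0>0$ with the following property. Let $\tau\ge0$, $0<\varepsilon\le\varepsilon_0$, $0<\eta\le1/10$ and $\ln N\le c_0(\tau/\varepsilon+\ln(1/\varepsilon))/\eta$. There are a distribution on some $\{\pm1\}^k$ of total correlation at most $\tau$ and a linear classifier $\mathcal M$ such that, with all $q_j=\eta$, the second probability in Theorem 1 exceeds $\varepsilon$ for every $\mathcal M'$.*

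*The same holds if the random copies are replaced by any strategy that picks $N$ completions using only $u^R$ and the labels returned so far.* □

**Proof sketch:** Two product distributions with small opposite biases can be completed to the same distribution. A majority vote with hidden signs separates them by a margin that $N$ queries are unlikely to cross. □

## 3 A TRANSPORT INEQUALITY

This section states the main tool. Let $\nu$ be the law of a masked tuple when $X\sim\mu$, so that $\nu_j(*)=q_j$ and $\nu_j(v)=(1-q_j)\mu_j(v)$. For $F:\Sigma\to\mathbb R$, define
$$F^+(u)=\mathbb E_R\ln\mathbb E[e^{F}\mid u^R],\qquad F^-(u)=-\mathbb E_R\ln\mathbb E[e^{-F}\mid u^R].$$
Here $R$ is drawn as in $\mathrm{RA}(\eta,N)$, and the inner mean is over a random copy.

For compatible $u$ and $u'$, clearly $\min_{[u']}F\le\max_{[u]}F$. The next theorem replaces these extrema by averages over random copies. The loss does not depend on how rare the common completions are.

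**Theorem 3:** *Let $U,U'$ be any random masked tuples that are compatible with probability one, and let $0<\eta\le1/2$. For every $F:\Sigma\to\mathbb R$:*

*(a) with $L=\mathrm{KL}(U\|\nu)+\mathrm{KL}(U'\|\nu)$, we have $\mathbb EF^-(U')\le\mathbb EF^+(U)+110L/\eta$;*

*(b) if $U'$ has no masked cells, then with $L=\mathrm{KL}(U\|\nu)+\mathrm{KL}(U'\|\mu)$, we have $\mathbb EF(U')\le\mathbb EF^+(U)+110L/\eta$.* □

**Proof sketch:** Choose the compatible coupling of maximum entropy. Then every hybrid of $U$ and $U'$ has relative entropy at most $L$. Turn $U'$ into $U$ one random cell at a time. Since hybrids look typical, an observer can hardly tell which side a given value came from. This bounds the speed of the path, and hence the decrease along it of a potential that interpolates between $F^-$ and $F^+$. □

## 4 WHEN BLIND ATTACKS SUCCEED

Theorem 1 turns statements about omniscient attackers into statements about blind ones. Let $\mathrm{Inf}_j(\mathcal M)$ be the probability that redrawing $X_j$ from $\mu_j$ changes $\mathcal M(X)$.

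**Theorem 4:** *For every $0<\varepsilon<1$ there is a constant $K$ with the following property. Let the attributes be independent, let all $q_j=\rho>0$, and let $\mathcal M:\Sigma\to\{0,1\}$ satisfy $\max_j\mathrm{Inf}_j(\mathcal M)\le e^{-K/\rho}$. Then some label $\ell$ satisfies*
$$\Pr_U\big[\,\Pr[\mathcal M(X)=\ell\mid U]\ge e^{-K/\rho}\,\big]\ \ge\ 1-\varepsilon.\tag{2}$$
*If all values have probability at least $p_{\min}$, and $K$ may also depend on $p_{\min}$, then (2) holds for every $\ell$ with $\Pr[\mathcal M(X)=\ell]\ge\varepsilon$.* □

In general only one label can be forced, as the OR of $k$ bits of probability $1/k$ shows. For small fixed $\varepsilon$, the order $1/\rho$ of both exponents is optimal already for uniform bits, by the tribes and majority examples of [7].

**Proof sketch:** Repair $\mathcal M$. A shallow decision tree nearly separates the tuples on which $\mathcal M'$ is robustly 0 from those on which it is robustly 1. Small influences make passing almost independent of this tree. Hence one of the two labels is almost never passed. □

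## 5 RELATED WORK

**Weak and strong attackers.** Random perturbations can miss adversarial examples [24], and backdoors can be undetectable [12]. Bounded attackers are strictly weaker than omniscient ones on certain cryptographic distributions [11]. On product distributions, efficient attackers exist that choose about $\sqrt k$ cells to change [8]. Smoothing gives robustness certificates [5, 18]. Efficient correction or robust learning is known for special function classes and for Euclidean attacks [13, 16, 17]. The slack $\eta$ resembles the tolerance of [2]. The link between robustness and matchings of conflicting inputs is standard [3].

**Removal lemmas.** The result closest in form to Theorem 1 is that of Friedgut and Regev [10]. In a power of a fixed graph, a set that spans few edges can be made independent by deleting few vertices. Their lemma needs no slack. Its bound is of tower type and depends on the base graph, which in our setting encodes the domains and the inspection probabilities.

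**Transport.** Dimension-free transport inequalities on discrete products go back to Marton [19]. Convexity of entropy along interpolations on graphs is studied in [14, 22, 23]; the last uses limits of entropy-optimal couplings. These works place no hard constraint on the coupling. Lemma 1 uses the conditionally independent copying of Zhang and Yeung [25], and Lemma 3 adapts the area argument for erasure channels.

**Random restrictions.** Mossel, O'Donnell and Oleszkiewicz [20] proved the "It Ain't Over Till It's Over" conjecture, with constants that depend on $p_{\min}$. Dikstein and Hopkins [6] ask what form it should take on general product spaces. For uniform bits with maximum influence $\iota$, Eldan, Wigderson and Wu [7] require $\rho\gtrsim\ln\ln(1/\iota)/\ln(1/\iota)$. Coalitions that may choose arbitrary values from large domains are treated in [4, 9], and our use of a structure theorem in Appendix D is in their spirit.

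This work adds the following. (1) Theorem 1 holds for all classifiers and is uniform over domains and importance vectors. It allows dependent attributes, and its bound is tight. (2) Theorem 3 respects the constraint that inspected cells agree. (3) Theorem 4 gives a form of [20] that is free of $p_{\min}$. For fixed $\varepsilon$ it also removes the $\ln\ln$ factor of [7], whose bounds remain better when $\varepsilon$ tends to zero quickly.

## 6 CONCLUSION

We have shown that robustness against random copies can be converted into robustness against every attack on the uninspected cells. The number of copies is governed by the dependence among the attributes, and we have determined it up to a constant in the exponent.

Two questions remain. One is whether $\mathcal M'$ can be evaluated with few queries to $\mathcal M$; our construction uses an exponentially large graph. The other is whether the extra cells $R$ can be dropped, uniformly over domains, when the $q_j$ are bounded away from zero.

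## A PROOF OF THEOREM 1

We assume Theorem 3, which is proved in Appendix C. For $x\ge0$ and $y>0$, let $d(x\|y)=x\ln(x/y)-x+y$. Summing $d$ over two probability vectors gives their relative entropy. Let $\ln_+=\max(\ln,0)$. The appendices use four elementary inequalities, where $w$ is any real number:
$$xw\le d(x\|y)+y(e^w-1),\tag{3}$$
$$x\ln_+\frac{x}{ey}\le d(x\|y),\tag{4}$$
$$\frac{(x-y)^2}{2\max(x,y)}\le d(x\|y),\tag{5}$$
$$d(y+x\|y)\le x\ln(1+x/y).\tag{6}$$

*The conflict graph.* Take a *clean* vertex for each $x$ in the support of $X$, with weight $\Pr[X=x]$ and label $\mathcal M(x)$. Take a *masked* vertex for each passing $u$ in the support of $U$, with weight $\Pr[U=u]$ and the label with which it passes. Join compatible vertices that have different labels.

Assign nonnegative masses to the edges, with the largest possible total, such that the mass at each vertex is at most its weight. Then every edge has a saturated endpoint. The saturated vertices weigh at most twice the total mass.

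On the completions of each unsaturated vertex, let $\mathcal M'$ equal the label of that vertex. This is consistent, since no two such vertices are adjacent. Elsewhere let $\mathcal M'=\mathcal M$. The theorem follows if the total mass is at most $\varepsilon/2$. Suppose that it is larger.

*A compatible pair.* No two clean vertices are adjacent. So either the clean–masked edges or the masked–masked edges carry mass more than $\varepsilon/4$. Keep that type and orient its edges, starting from the clean endpoint if there is one.

A uniformly random set $B$ of labels contains the first label of an edge, and not the second, with probability $1/4$. Fix $B$ such that these edges have mass $\omega>\varepsilon/16$. Normalizing their masses gives a compatible random pair $(U_1,U_0)$, where $U_1$ has its label in $B$ and $U_0$ does not.

Let $P$ be the law of $U$. Data processing gives $\mathrm{KL}(P\|\nu)\le\tau$. The law of $U_0$ is at most $P/\omega$ pointwise, so (4) gives
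$$\mathrm{KL}(U_0\|\nu)\le\ln\frac e\omega+\frac1\omega\sum_uP(u)\ln_+\frac{P(u)}{e\,\nu(u)}\le\ln\frac e\omega+\frac\tau\omega.$$
The same bound holds for $U_1$, with $\mu$ in place of $\nu$ if $U_1$ is clean. So Theorem 3 applies with $L\le2\ln(16e/\varepsilon)+32\tau/\varepsilon$.

*The contradiction.* Let $W=\ln N$ and $F=W\cdot\mathbf 1[\mathcal M\in B]$. Suppose that $u$ passes with a label outside $B$. Let $\varphi$ be the probability that a random copy of $u^R$ has its label in $B$. Put $y=\ln(1+(N-1)\varphi)\in[0,W]$, so that $F^+(u)=\mathbb E_R\,y$. By convexity of $e^{-y}$ on $[0,W]$,
$$(1-\varphi)^N\le\frac1{1+N\varphi}\le e^{-y}\le1-\frac yW+\frac1N.$$
The left side has mean at least $2/3$, so $F^+(u)\le W(1/3+1/N)$.

The same argument for $W-F$ gives $F^-(u)\ge W(2/3-1/N)$ when $u$ passes with a label in $B$. A clean vertex with its label in $B$ has $F=W$. For $N\ge12$, Theorem 3 therefore gives $W/6\le110L/\eta$. This contradicts (1) when $C$ is large enough. □

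## B PROOF OF THEOREM 2

Let $r^2=\max\{\frac12\ln\frac1{2\varepsilon},\ \frac\tau{4\varepsilon}\}$. Choose $\varepsilon_0$ and $c_0$ so that $r\ge100$ and $\ln N\le r^2/(48\eta)$. Take $k$ large, so that in particular $\beta=r/\sqrt k\le\eta$.

For $w\in\{\pm1\}^k$, let $s(x)=\langle w,x\rangle/\sqrt k$ and $\mathcal M=\operatorname{sign}s$, with ties broken arbitrarily. Let $\mu$ be uniform, and let $\mu^\pm$ be the product law with means $\pm\beta w_j$. Put $G^\pm=\{x:0<\pm s(x)\le2r\}$. Chebyshev's inequality gives $\mu^\pm(G^\pm)\ge1-r^{-2}$.

*The distribution.* We need a law $P$ with uniform marginals and total correlation at most $\tau$ such that
$$P\ge2\varepsilon\,(\mu^+\mathbf 1_{G^+}+\mu^-\mathbf 1_{G^-}).\tag{7}$$

- If $e^{-2r^2}=2\varepsilon$, take $P=\mu$. Then (7) holds because $\mu^\pm/\mu\le e^{\pm rs}\le e^{2r^2}$ on $G^\pm$.
- Otherwise take $P=(1-4\varepsilon)\mu+2\varepsilon\mu^++2\varepsilon\mu^-$. By convexity, $\mathrm{KL}(P\|\mu)\le4\varepsilon k\beta^2=\tau$.

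*Most tuples pass.* Draw $w$ uniformly and $X\sim\mu^+$. The unmasked cells of $U^R$ contribute to $s$ a sum with mean $(1-\eta)^2r\ge0.81r$ and variance at most 1. This sum is at least $r/2$ except with probability $11/r^2$. At most $3\eta k$ cells are masked, except with probability $o(1)$ as $k\to\infty$.

Run the strategy with every answer set to $+1$. Given $U^R$ and the unmasked signs of $w$, the masked signs of $w$ are uniform and independent of these queries. By Hoeffding's inequality, the masked cells of a query contribute at most $-r/2$ with probability at most $e^{-r^2/(24\eta)}$. So all $N$ true answers are $+1$ except with probability $0.002$. By Markov's inequality, $U$ passes with label $+1$ except with probability $0.006$.

The same holds for $\mu^-$ and the label $-1$. Hence we can fix $w$ such that, for both signs, the event "$X\in G^\pm$ and $U$ passes with label $\pm1$" has probability at least $0.98$ under $\mu^\pm$.

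*No repair exists.* Couple the masked tuples of $\mu^+$ and $\mu^-$ independently in each cell, as follows:

- $(1,1)$ and $(-1,-1)$ each have probability $(1-\eta)(1-\beta)/2$;
- $(w_j,*)$ and $(*,-w_j)$ each have probability $(1-\eta)\beta$;
- $(*,*)$ has probability $\eta-(1-\eta)\beta\ge0$.

The two tuples are always compatible. With probability at least $0.96$ both events above hold, and then every $\mathcal M'$ violates one of the two labels. By (7), the probability of a violation under $P$ is at least $2\varepsilon\cdot0.96>\varepsilon$. □

## C PROOF OF THEOREM 3

Let $\nu'=\nu$ in case (a), and $\nu'=\mu$ in case (b). Assume $L<\infty$, and discard the values of $\mu_j$-probability zero. The claims involve only the separate laws of $U$ and $U'$. We may therefore assume that $(U,U')$ has maximum entropy among the compatible couplings of these laws.

### C.1 Hybrids

For $I\subseteq[k]$, the *hybrid* $Y^I$ takes its cells in $I$ from $U$ and its other cells from $U'$. Let $\nu^I$ be the corresponding product of the $\nu_j$ and $\nu'_j$.

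**Lemma 1:** $\mathrm{KL}(Y^I\|\nu^I)\le L$ *for every $I$.*

**Proof:** Split $U=(A,B)$ and $U'=(A',B')$ along $I$ and its complement. Given $(A,B')$, redraw $A'$ and $B$ independently from their conditional laws. This preserves the laws of $(A,A',B')$ and $(A,B,B')$, so it preserves both marginals and compatibility. It raises the entropy by the mutual information of $A'$ and $B$ given $(A,B')$.

By maximality, $A'$ and $B$ are independent given $(A,B')$. Likewise $A$ and $B'$ are independent given $(A',B)$. Writing $H$ for entropy, we get
$$H(A\mid A',B')\ge H(A\mid A',B,B')=H(A\mid A',B),$$
$$H(A'\mid A,B)\ge H(A'\mid A,B,B')=H(A'\mid A,B').$$
Therefore
$$\begin{aligned}H(A,B')-H(A',B')&=H(A\mid A',B')-H(A'\mid A,B')\\&\ge H(A\mid A',B)-H(A'\mid A,B)=H(A,B)-H(A',B).\end{aligned}$$
That is, $H(Y^I)+H(Y^{I^c})\ge H(U)+H(U')$.

Cross-entropy against a product law is a sum over cells. So the two hybrids have the same total cross-entropy as $U$ and $U'$. Their two relative entropies thus sum to at most $L$. □

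### C.2 The Path

Let $\alpha(t)=\frac2\pi\arcsin\sqrt t$ for $t\in[0,1]$. Set
$$(p_+,p_-)=(\eta\alpha,\ \eta(1-\alpha))\ \text{ in case (a)},\qquad(p_+,p_-)=(\eta\alpha/2,\ 0)\ \text{ in case (b)}.$$
Put $c=1-p_+-p_-$ and $\sigma=dp_+/dt$. Since $\alpha'(t)=1/(\pi\sqrt{t(1-t)})$,
$$\int_0^1\frac{dt}{\sigma\,t(1-t)}=\frac{\pi^2}\eta\ \text{ in case (a)},\qquad\frac{2\pi^2}\eta\ \text{ in case (b)}.\tag{8}$$

Define $Z=Z(t)\in\prod_j(\Sigma_j\cup\{+,-\})$ with fresh randomness, as follows.

1. Put each cell in $I$ independently with probability $t$, and form $Y^I$.
2. Write each $*$ as $+$ if its cell is in $I$, and as $-$ otherwise.
3. Independently for each cell, overwrite it by $+$ with probability $p_+$ and by $-$ with probability $p_-$.

Let $Q$ denote the same experiment with $(U,U')\sim\nu\otimes\nu'$.

Fix $t\in(0,1)$ and a cell $j$. Below, $v$ always ranges over $\Sigma_j$, and we often omit the index $j$. Let $a$ and $b$ be the conditional laws of $U_j$ and $U'_j$ given the other cells $Z_{-j}$. Put $m=ta+(1-t)b$. The conditional law $r$ of $Z_j$ is
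$$r(v)=c\,m(v),\qquad r(+)=p_++ct\,a(*),\qquad r(-)=p_-+c(1-t)\,b(*).$$
Let $\dot r$ be the $t$-derivative of these expressions with $a$ and $b$ held fixed. Given $(U,U')$, the cells of $Z$ are independent. So the product rule gives, for any fixed function $g$,
$$\frac d{dt}\mathbb E\,g(Z)=\sum_j\mathbb E\sum_z\dot r(z)\,g(Z_{-j},z).\tag{9}$$

Given $Z_{-j}$ and $Z_j=v$, the probability that $j\in I$ is $\theta(v)=t\,a(v)/m(v)$. Under $Q$ this probability is $\theta^0=t$ in case (a), and $\theta^0=t(1-q_j)/(1-tq_j)$ in case (b). Let $\mathrm{kl}$ be the relative entropy between Bernoulli laws.

**Lemma 2:** $\sum_j\mathbb E\sum_vc\,m(v)\,\mathrm{kl}(\theta(v)\|\theta^0)\le L$.

**Proof:** By Lemma 1 and data processing, $(I,Z)$ has relative entropy at most $L$ with respect to its law under $Q$. By the chain rule, so does $I$ given $Z$, on average. Under $Q$, the law of $I$ given $Z$ is a product. Relative entropy against a product law is at least the sum of the relative entropies of the marginals. Now keep only the terms with $Z_j\in\Sigma_j$. □

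**Lemma 3:** *In case (a),* $\sum_j\mathbb E\,[\mathrm{KL}(a\|\nu_j)+\mathrm{KL}(b\|\nu_j)]\le2L/\eta$.

**Proof:** Independently for each cell, put it in $S$ with probability $x$, in $S'$ with probability $x'$, and in neither otherwise. Let $\Gamma(x,x')$ be the mean over $(S,S')$ of $\mathrm{KL}((U_S,U'_{S'})\|\nu_{S\cup S'})$. Since $(U_S,U'_{S'})$ is part of a hybrid, $0\le\Gamma\le L$.

The chain rule gives
$$\partial_x\Gamma=\sum_j\mathbb E\,\mathrm{KL}\big(\mathrm{law}(U_j\mid U_{S\setminus j},U'_{S'\setminus j})\,\big\|\,\nu_j\big).$$
By convexity, conditioning on more information can only increase each term. So $\partial_x\Gamma$ is nondecreasing in $x$.

Take $x=ct$ and $x'=c(1-t)$, so that $x+x'=1-\eta$. Then $Z_{-j}$ can be generated from $S\setminus j$, $S'\setminus j$, the cells they reveal, and independent randomness. Hence
$$\sum_j\mathbb E\,\mathrm{KL}(a\|\nu_j)\le\partial_x\Gamma(x,x')\le\frac{\Gamma(x+\eta,x')-\Gamma(x,x')}\eta\le\frac L\eta.$$
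The bound for $b$ is symmetric. □

### C.3 The Potential

For $z\in\prod_j(\Sigma_j\cup\{+,-\})$, define
$$V(z)=\ln\mathbb E_+\big[(\mathbb E_-\,e^{-F})^{-1}\big],$$
where $\mathbb E_\pm$ averages over independent $\mu_j$-values for the cells marked $\pm$. With $z_{-j}$ fixed, regard $V$ as a function of $z_j$. We claim that
$$\sum_v\mu_j(v)\,e^{V(v)-V(+)}=1,\qquad\sum_v\mu_j(v)\,e^{V(-)-V(v)}\le1.\tag{10}$$

Let $g_v=(\mathbb E_-e^{-F})^{-1}$ with cell $j$ set to $v$. Then $e^{V(v)}=\mathbb E_+g_v$, and averaging over $v$ gives the equality. Also $e^{V(-)}=\mathbb E_+(\sum_v\mu_j(v)/g_v)^{-1}$, so the inequality follows from concavity of the harmonic mean. By (10) and Jensen's inequality, $V(-)\le\sum_v\mu_j(v)V(v)\le V(+)$.

### C.4 Case (a)

The function $\mathbb EV(Z(t))$ is continuous on $[0,1]$. It equals $\mathbb EF^-(U')$ at $t=0$ and $\mathbb EF^+(U)$ at $t=1$. Here $c=1-\eta$ is constant, so
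$$\dot r(v)=c\,(a(v)-b(v)),\qquad\dot r(+)=\sigma+c\,a(*),\qquad\dot r(-)=-\sigma-c\,b(*).$$

By compatibility, $b(v)-a(v)\le\Pr[U'_j=v,\ U_j=*\mid Z_{-j}]$. Hence
$$\kappa:=a(*)-\sum_v(b(v)-a(v))_+=b(*)-\sum_v(a(v)-b(v))_+\ \ge\ 0.$$
Put $J=c(b-a)_++\sigma\mu_j$ and $J'=c(a-b)_++\sigma\mu_j$. Comparing coefficients gives
$$\sum_z\dot r(z)V(z)=\sum_vJ(v)\big(V(+)-V(v)\big)+\sum_vJ'(v)\big(V(v)-V(-)\big)+c\kappa\big(V(+)-V(-)\big).$$

The last term is nonnegative. Apply (3) with $y=\sigma\mu_j(v)$ to the first two, and use (10). With $\delta=|a-b|$, inequality (6) then gives
$$\sum_z\dot r(z)V(z)\ge-\sum_v\big[d(J\|\sigma\mu_j)+d(J'\|\sigma\mu_j)\big]\ge-\sum_vc\,\delta\ln\Big(1+\frac\delta{\sigma\mu_j}\Big).$$

Fix $v$ with $s=a+b>0$. We have
$$1+\frac\delta{\sigma\mu_j}\le\Big(1+\frac{2e\delta}{\sigma s}\Big)\max\Big(1,\frac s{2e\mu_j}\Big).$$
Since $c\delta\le s$, the term of $v$ is at most
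$$\frac{2e\,c\,\delta^2}{\sigma s}+s\ln_+\frac s{2e\mu_j}.$$

For the first summand, (5) gives
$$m\,\mathrm{kl}(\theta\|t)=t\,d(a\|m)+(1-t)\,d(b\|m)\ge\frac{t(1-t)\,\delta^2}{2s}.$$
For the second, use convexity of $x\mapsto x\ln_+(x/(e\mu_j))$, then $\nu_j(v)\le\mu_j(v)$ and (4):
$$s\ln_+\frac s{2e\mu_j}\le a\ln_+\frac a{e\mu_j}+b\ln_+\frac b{e\mu_j}\le d(a\|\nu_j)+d(b\|\nu_j).$$

Sum over $v$ and $j$, and apply (9) and Lemmas 2 and 3:
$$\frac d{dt}\mathbb EV(Z)\ge-\frac{4eL}{\sigma\,t(1-t)}-\frac{2L}\eta.$$
By (8), the total decrease is at most $(4e\pi^2+2)L/\eta\le110L/\eta$. This proves (a).

### C.5 Case (b)

Now $Z$ contains no $-$, and compatibility gives $a(v)\le b(v)$. Let $n=\bigotimes_jn_j$ be the law of $Z$ under $Q$. Then $n_j(v)=\gamma\mu_j(v)$ and $n_j(+)=1-\gamma$, where $\gamma=c(1-tq_j)$. Put
$$h=-\frac{\gamma'}\gamma=\frac\sigma c+\frac{q_j}{1-tq_j},\qquad\Theta(t)=\mathbb EV(Z)-\mathrm{KL}(Z\|n).$$

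The support of $Z$ is the same for all $t\in(0,1)$, so $\Theta$ is smooth there. As $t\to0$, we have $\Pr[Z_j=+]=O(\sqrt t)$ and $n_j(+)=\Omega(\sqrt t)$. Hence
$$\Theta(0^+)=\mathbb EF(U')-\mathrm{KL}(U'\|\mu)\ge\mathbb EF(U')-L.$$

*The derivative.* Omit the values with $m(v)=0$, for which $\dot r(v)=0$. Put
$$J(v)=-\dot r(v)=c\,(b(v)-a(v))+\sigma m(v)\ge0,\qquad G(z)=V(z)-\ln\frac{r(z)}{n_j(z)}.$$
By (9) and $\sum_z\dot r(z)=0$,
$$\Theta'=\sum_j\mathbb E\Big[\sum_vJ(v)\big(G(+)-G(v)\big)-h\sum_vr(v)+\frac{h\gamma\,r(+)}{1-\gamma}\Big].$$
The last two terms come from differentiating $\ln n_j$.

Apply (3) with $x=J(v)$, $y=h\,r(v)$ and $w=G(v)-G(+)$. By (10),
$$\sum_vh\,r(v)\,e^{G(v)-G(+)}\le\frac{h\gamma\,r(+)}{1-\gamma}.$$
It follows that
$$\Theta'\ge-\sum_j\mathbb E\sum_vd\big(J(v)\,\|\,h\,r(v)\big).\tag{11}$$

*Comparison with Lemma 2.* For $\theta\in[0,t]$, let
$$\lambda(\theta)=\frac{t-\theta}{t(1-t)},\qquad f(\theta)=d\big(\sigma+c\lambda(\theta)\,\|\,\sigma+c\lambda(\theta^0)\big).$$
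Substitution gives $\lambda(\theta(v))=(b(v)-a(v))/m(v)$ and $\lambda(\theta^0)=q_j/(1-tq_j)$. So the term of $v$ in (11) equals $m(v)f(\theta(v))$.

If $q_j=1$, then $\theta(v)=\theta^0=0$ and the term vanishes. Otherwise $f$ and $\mathrm{kl}(\cdot\|\theta^0)$ both vanish at $\theta^0$, together with their first derivatives. The ratio of their second derivatives is
$$\frac{c^2\,\theta(1-\theta)}{t(1-t)\,[\sigma t(1-t)+c(t-\theta)]}\le c\Big(\frac1{\sigma t(1-t)}+\frac1{1-t}\Big),$$
where we used $\theta(1-\theta)\le t(1-t)+t(t-\theta)$. Integrating twice in $\theta$ and applying Lemma 2 gives
$$\Theta'\ge-L\Big(\frac1{\sigma t(1-t)}+\frac1{1-t}\Big).$$
Stop at $t_1=1-\eta/2$. By (8),
$$\mathbb EV(Z(t_1))\ge\Theta(t_1)\ge\mathbb EF(U')-L\Big(1+\frac{2\pi^2}\eta+\ln\frac2\eta\Big).\tag{12}$$

*The last step.* At time $t_1$, each cell is overwritten or lies outside $I$ with probability at most $\eta$, independently. Enlarge the set of these cells at random to a set $R$ of rate exactly $\eta$. Then $R$ is independent of $(U,U')$, and outside $R$ the tuple $Z$ is $U$ with each $*$ written as $+$.

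Condition on $I$, the overwritten set, $R$, and the cells of $U$ outside $R$. Under $Q$, the conditional mean of $e^{V(Z)}$ is $\mathbb E[e^F\mid U^R]$. Apply the Gibbs inequality $\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^g$ to the conditional laws. By the chain rule and Lemma 1, the conditional relative entropy is at most $L$ on average. Thus
$$\mathbb EV(Z(t_1))\le\mathbb EF^+(U)+L.$$
Together with (12) this proves (b), since $2+2\pi^2/\eta+\ln(2/\eta)\le110/\eta$. □

## D PROOF OF THEOREM 4

We use two published results on finite product spaces.

- **Hatami [15, Theorem 3.3].** Let $f$ be Boolean. Suppose that the probabilities that $f$ is nonconstant in coordinate $j$, given the other coordinates, sum to at most $B$. Then $f$ differs with probability at most $\varepsilon$ from a decision tree of depth $e^{O(B/\varepsilon^2)}$. The theorem is stated for $[0,1]^k$; encode values as intervals and fix the remaining randomness. The erratum to [15] concerns a different theorem.
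- **O'Donnell, Saks, Schramm and Servedio [21], two-function form.** If $T$ is a Boolean decision tree of depth $D$ and $g$ takes values in $[0,1]$, then $|\mathrm{Cov}(T,g)|\le D\max_j\mathbb E|g-g^{(j)}|$. Here $g^{(j)}$ is $g$ with coordinate $j$ redrawn.

Let $\varepsilon'=\varepsilon/20$, choose the least $m$ with $(5/6)^m\le\varepsilon'$, and put $\eta=\rho/(m+1)$. Implied constants may depend on $\varepsilon$. Let $U_0$ be $X$ masked at rate $\eta$. Apply Theorem 1 to $U_0$, with $\tau=0$ and error $\varepsilon'$. We obtain $N=e^{O(1/\rho)}$ and a classifier $\mathcal M'$.

*A separating tree.* For $0<s<\eta$, split the masked cells of $U_0$ at random, so that each cell is *existential* with probability $s$ and *universal* with probability $\eta-s$. Let $f_s=1$ if the existential cells can be filled so that every filling of the universal cells gives $\mathcal M'=1$. Otherwise let $f_s=0$. If $\mathcal M'\equiv\ell$ on $[U_0]$, then $f_s=\ell$.

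Changing a cell from universal to a fixed value, or from a fixed value to existential, cannot decrease $f_s$. So $\frac d{ds}\mathbb Ef_s$ is exactly the sum in Hatami's theorem. For some $s$ this derivative is at most $1/\eta$. We obtain a tree $T$ of depth $D=e^{O(1/\rho)}$ with $\Pr[T\ne f_s]\le\varepsilon'$. Choose $\ell$ with $\Pr[T=\ell]\ge1/2$.

*The other label is rarely passed.* Let $\varphi(u)$ be the probability that $\mathcal M$ assigns $1-\ell$ to a random copy of $u$. Put
$$A=\mathbb E_R\,\varphi(U_0^R)^N,\qquad g=(3A-2)_+.$$
If $g>0$, then $U_0$ passes with label $1-\ell$. Hence $\mathbb E[g\,\mathbf 1_{T=\ell}]\le2\varepsilon'$.

By Jensen's inequality, masking cell $j$ changes $\varphi$ on average by at most $\mathbb E|\mathcal M-\mathbb E_{X_j}\mathcal M|=\mathrm{Inf}_j(\mathcal M)$. Redrawing the cell therefore changes $\varphi$ by at most twice this amount, and $\mathbb E|g-g^{(j)}|\le6N\,\mathrm{Inf}_j(\mathcal M)$.

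For large $K$ we get $|\mathrm{Cov}(T,g)|\le\varepsilon'$, and hence $\mathbb Eg\le6\varepsilon'$. It follows that $\Pr[A\ge5/6]\le12\varepsilon'$.

*Amplification.* Run $\mathrm{RA}(\eta,N)$ on $U_0$ independently $m$ times. Except with probability $13\varepsilon'$, some copy receives the label $\ell$.

Enlarge the union of all the masks at random to rate exactly $\rho$. This gives a masked tuple distributed as $U$. The attributes are independent, so given $U$, each of the $mN$ copies is distributed as a random copy of $U$. For every $\delta>0$ we therefore have
$$\Pr\big[\Pr[\mathcal M(X)=\ell\mid U]<\delta\big]\le13\varepsilon'+mN\delta.$$
Taking $\delta=\varepsilon'/(mN)=e^{-O(1/\rho)}$ proves (2).

*A prescribed label.* Suppose that all values have probability at least $p_{\min}$. By symmetry, let $\ell=1$ and $\Pr[\mathcal M(X)=1]\ge\varepsilon$. Redefine $f_s=1$ to mean that some filling of the existential cells gives $\mathcal M'=1$, while all other cells keep their values in $X$.

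If $f_s$ is nonconstant in cell $j$, it equals 1 when the cell is existential and 0 at some value. So $\frac d{ds}\mathbb Ef_s$ is at least $p_{\min}$ times the sum in Hatami's theorem. We obtain a tree $T$ as before, with constants that now depend on $p_{\min}$.

Since $\mathcal M'(X)=1$ implies $f_s=1$, we have $\mathbb E[\mathcal M(X)(1-T)]\le2\varepsilon'$. The covariance bound with $g=\mathcal M(X)$ gives $\varepsilon\Pr[T=0]\le3\varepsilon'$, so $\Pr[T=1]\ge1/2$. Also, $\mathcal M'\equiv0$ on $[U_0]$ still implies $f_s=0$. The two preceding steps thus apply with $\ell=1$. □
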